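\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\base}{\overline{P}}
\newcommand{\rc}{\rho_{\mathrm{chosen}}}
\newcommand{\rd}{\rho_{\mathrm{data}}}

\title{RLHF and IIA: Short Proofs of Perverse Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xu et al.\ showed that standard algorithms for reinforcement learning from human feedback (RLHF) can learn to suppress the responses that most people prefer.  We derive their main result from one elementary inequality and the law of large numbers, and their companion results from a comparison with the uniform policy.
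\end{abstract}

\section{Introduction}

A language model is commonly fine-tuned by showing people several of its responses and recording which one they pick.  Algorithms for {\it reinforcement learning from human feedback} (RLHF) usually interpret these picks through a logit model \cite{christiano,ouyang,rafailov}, which satisfies independence of irrelevant alternatives (IIA) \cite{luce}.  It has long been understood that IIA misdescribes choices among near duplicates \cite{debreu}, and text is full of near duplicates.

Xu, Dong, Lu, Lam, Wen, and Van Roy \cite{xu} made the consequences precise in a model with two categories of responses.  Their main result concerns queries with three or more alternatives.  Reward learning followed by policy optimization (RLPO) can then drive the probability of the majority's favorite category to zero, and so can direct preference optimization (DPO) \cite{rafailov}.  They also showed that inclusive learning (IL) \cite{inclusive} and sequence likelihood calibration (SLiC) \cite{slic} abandon one category as the other grows in size.  Related work connects reward learning to the Borda count \cite{siththaranjan}, makes it robust to approximate clones \cite{procaccia}, and studies DPO as a voting rule \cite{holliday}.  These papers concern pairwise comparisons, and we know of no proof of the results of \cite{xu} other than the original.

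We give short proofs of all four results.  Suppose that the first category makes up a fraction $\rd$ of the responses shown but a smaller fraction $\rc$ of the responses chosen.  If each category has beaten the other at least once, then after $n$ queries, with regularization coefficient $\beta$, both RLPO and DPO satisfy
\[
\frac{\text{fine-tuned odds of the first category}}{\text{base odds of the first category}} \le \left(\frac{\rc}{\rd}\right)^{n/\beta}.
\]
This holds because a denominator in the likelihood equation is an average of two numbers, and so is at most the larger one.  The hypothesis of the main result says exactly that $\rc$ has a smaller mean than $\rd$, so the law of large numbers finishes the proof.

The original argument for RLPO and DPO takes six lemmas.  It estimates a root by a tangent line, conditions on the queries that contain both categories, and combines a Chernoff bound with three Hoeffding bounds.  Our argument needs none of these steps, and it gives almost sure convergence in place of convergence in probability.  For IL and SLiC, we replace four more lemmas by evaluating the loss at the uniform policy.

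Several ingredients are borrowed.  The model, the statements, and the idea of comparing $\rc$ with $\rd$ through the likelihood equation come from \cite{xu}.  The equation itself and our condition for existence of a minimizer are classical \cite{zermelo,ford,hunter}; see \cite{qu} for a recent account.  The ratio of observed to expected wins is also the update factor in Zermelo's iteration.  The change of variables for DPO is from \cite{rafailov}, and comparison with a fixed competitor is a standard device in penalized estimation.  Our contribution is the shorter route through these ingredients.  The appendix proves everything we use, apart from the law of large numbers and the nonnegativity of KL divergence.

\section{Messages, Preference Data, and Choice Models}

We first recall the setting of \cite{xu}.

\subsection{Messages and Preference Data}

A finite set $\Mc$ of {\it messages} is partitioned into nonempty {\it categories} $\Mc_1$ and $\Mc_2$.  A language model, or {\it policy}, matters here only through the distribution $P$ that it induces on $\Mc$, so we identify the two.  A {\it preference dataset} $\data$ is a list of $n$ pairs $(\Yc,y)$, where $\Yc$ is a multiset of messages and $y\in\Yc$ is the one chosen.  Sums and counts over $\Yc$ respect multiplicity.  We call $\Yc$ {\it mixed} if it meets both categories.

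\subsection{Dichotomy Models}

In a {\it dichotomy model}, an individual has type $z\in\{1,2\}$ with probability $p_*(z)$.  An individual of type $z$ picks uniformly from $\Yc\cap\Mc_z$, or from $\Yc$ if that intersection is empty.  Category $z$ therefore wins a mixed set with probability $p_*(z)$, however many of its members are on offer.  This is how the model departs from IIA.

\section{RLHF Algorithms}

Each algorithm takes a base policy $\base$, a dataset $\data$, and a coefficient $\beta>0$, and returns a fine-tuned policy.

\subsection{Reward Learning Followed by Policy Optimization}

RLPO fits a reward function $r:\Mc\to\R$ by minimizing the first loss below, and then fits a policy by minimizing the second:
\begin{align*}
\Lc_{\mathrm{reward}}(r) &= \sum_{(\Yc,y)\in\data}\ln\sum_{y'\in\Yc}e^{r(y')-r(y)},\\
\Lc_{\mathrm{policy}}(P\,|\,r) &= -n\sum_{x\in\Mc}P(x)r(x)+\beta\,\KL(P\|\base).
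\end{align*}

\subsection{Direct Preference Optimization}

DPO minimizes the reward loss of a reward function built from the policy:
\[
\Lc_{\mathrm{DPO}}(P)=\Lc_{\mathrm{reward}}\left(\frac{\beta}{n}\ln\frac{P}{\base}\right).
\]

\subsection{Inclusive Learning and Sequence Likelihood Calibration}

IL and SLiC minimize, respectively,
\begin{align*}
\Lc_{\mathrm{IL}}(P)&=\Lc_{\mathrm{reward}}(\ln P)+\beta\,\KL(P\|\base),\\
\Lc_{\mathrm{SLiC}}(P)&=\sum_{(\Yc,y)\in\data}\left(\ln\frac{P(y')}{P(y)}+\delta\right)_+ +\beta\,\KL(P\|\base).
\end{align*}
For SLiC, each $\Yc=\{y,y'\}$ is a pair and $\delta>0$ is a fixed margin.

\section{Perverse Incentives}

This section states the four results under the assumptions of \cite{xu}.

\subsection{Dichotomy Data}

\begin{assumption}[dichotomy data]\label{as:data}
The base policy is uniform within each category.  The data are iid.  Each $\Yc$ consists of $k\ge2$ independent draws from $\base$, and the choice from $\Yc$ follows a dichotomy model.
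\end{assumption}

Write $\zeta=\base(\Mc_1)$, and let
\[
s=1-\zeta^k-(1-\zeta)^k \qquad\text{and}\qquad F(\zeta)=\frac{\zeta-\zeta^k}{s}.
\]
Thus $s$ is the probability that a set is mixed.  We take $0<\zeta<1$ throughout, since otherwise $F(\zeta)$ is undefined and every policy below has infinite divergence from $\base$.  Note that $F(\zeta)+F(1-\zeta)=1$, so $0<F(\zeta)<1$.

\subsection{Architectures}

\begin{assumption}[reward architecture]\label{as:reward}
Reward functions are indexed by $\psi\in\R^2$, with $r_\psi$ equal to $\psi_z$ on $\Mc_z$.
\end{assumption}

\begin{assumption}[policy architecture]\label{as:policy}
Policies are indexed by $\theta\in\R^2$, with $P_\theta$ equal to $e^{\theta_z}/(|\Mc_1|e^{\theta_1}+|\Mc_2|e^{\theta_2})$ on $\Mc_z$.
\end{assumption}

Following \cite{xu}, RLPO uses $\hat\psi=0$ when the reward loss has no minimizer, and DPO uses $\hat\theta=0$ when its loss has none.  In all other cases $\hat\psi$ and $\hat\theta$ denote arbitrary minimizers.

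\subsection{RLPO and DPO}

The main result is as follows.

\begin{proposition}[RLPO failure]\label{prop:rlpo}
Let Assumptions \ref{as:data}--\ref{as:policy} hold with $0<p_*(1)<F(\zeta)$, and let $P_{\hat\theta}$ be the policy returned by RLPO.  As $n\to\infty$,
\[
P_{\hat\theta}(\Mc_1)\to0\qquad\text{and}\qquad P_{\hat\theta}(\Mc_2)\to1
\]
almost surely, and hence in probability.
\end{proposition}

\begin{proposition}[DPO failure]\label{prop:dpo}
Under the same hypotheses, the same limits hold for the policy returned by DPO.
\end{proposition}

The condition $p_*(1)>0$ is left unstated in \cite{xu}, but the conclusions are false without it (Appendix \ref{se:degenerate}).  The results are stated there for $k\ge3$.  The case $k=2$ comes for free, though it is not perverse, since then $F(\zeta)=1/2$.

For an example, take $\zeta=0.8$, $p_*(1)=0.6$, and $k=4$.  The first category supplies $80\%$ of the alternatives and wins $60\%$ of the mixed sets.  Overall, it is chosen with probability $0.4096+0.6\times0.5888\approx0.763$.  A logit model with equal rewards would predict $0.8$, and the only way it can explain the shortfall is to lower the reward of the majority's favorite.  Policy optimization then multiplies this reward gap by $n/\beta$.

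Exchanging the two categories shows that the threshold is sharp: if $F(\zeta)<p_*(1)<1$, both algorithms have $P_{\hat\theta}(\Mc_1)\to1$.

\subsection{IL and SLiC}

The remaining results let $\Mc_2$ grow while $\Mc_1$, $\zeta$, $p_*$, and $k$ stay fixed.  The losses depend on the data only through the category labels of the shown and chosen messages, and the law of these labels does not involve $|\Mc_2|$.  The inner limit below is taken with the labels held fixed.

\begin{proposition}[IL failure]\label{prop:il}
Let Assumptions \ref{as:data} and \ref{as:policy} hold with $p_*(2)>0$.  If $\hat\theta$ minimizes $\Lc_{\mathrm{IL}}(P_\theta)$, then
\[
\lim_{n\to\infty}\Prob\left(\lim_{|\Mc_2|\to\infty}P_{\hat\theta}(\Mc_1)=0\right)=1.
\]
\end{proposition}

\begin{proposition}[SLiC failure]\label{prop:slic}
Under the same hypotheses with $k=2$, the same limit holds if $\hat\theta$ minimizes $\Lc_{\mathrm{SLiC}}(P_\theta)$.
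\end{proposition}

Again, the positivity condition is unstated in \cite{xu} and cannot be dropped.

To see why these results hold, suppose that a message in $\Mc_2$ has beaten a message in $\Mc_1$ just once.  A good policy cannot afford to make the winner far less likely than the loser.  But the architecture gives every message in $\Mc_2$ the same probability as the winner, so a large enough $\Mc_2$ absorbs nearly all the mass.

\section{Closing Remarks}

In the dichotomy model, RLPO and DPO suppress a category that is chosen less often than it is shown, while IL and SLiC suppress a category that is heavily outnumbered.  Both mechanisms are deterministic, and the sampling assumption serves only to verify a few conditions on counts.  The bounds in the appendix therefore apply to any other way of assembling queries of size $k$.  They do rely on the two-parameter architectures, and we make no claim about richer ones.

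\appendix

\section{Proofs}

For a datum $(\Yc,y)$, let $a_\Yc=|\Yc\cap\Mc_1|/k$.  As in \cite{xu}, set
\[
\rd=\frac1n\sum_{(\Yc,y)\in\data}a_\Yc\qquad\text{and}\qquad\rc=\frac1n\sum_{(\Yc,y)\in\data}\one(y\in\Mc_1).
\]
Let $W_z$ be the number of data in which $\Yc$ is mixed and $y\in\Mc_z$.

The loss $\Lc_{\mathrm{reward}}(r_\psi)$ depends on $\psi$ only through the gap $t=\psi_2-\psi_1$, and we denote it by $\ell(t)$.  Each of its summands is at least $r_\psi(y')-r_\psi(y)$ for every $y'\in\Yc$.  In particular, all summands are nonnegative, those counted by $W_1$ are at least $t$, and those counted by $W_2$ are at least $-t$.  Hence
\begin{equation}\label{eq:lower}
\ell(t)\ge\max\{W_1t,\,-W_2t\}.
\end{equation}
Similarly, a policy $P_\theta$ is determined by $q=P_\theta(\Mc_1)$, which ranges over $(0,1)$.  Since $P_\theta$ and $\base$ are both uniform within categories,
\begin{equation}\label{eq:kl}
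\KL(P_\theta\|\base)=q\ln\frac q\zeta+(1-q)\ln\frac{1-q}{1-\zeta}.
\end{equation}

\subsection{RLPO}

\begin{lemma}\label{le:gap}
If $W_1,W_2\ge1$ and $\rc<\rd$, then $\ell$ has a minimizer, and every minimizer $t$ satisfies $e^{-t}\le\rc/\rd$.
\end{lemma}

\begin{proof}
The function $\ell$ is continuous and, by \eqref{eq:lower}, at least $|t|$, so it attains its minimum.  Its summands are
\[
\ln k+\ln\big(a_\Yc+(1-a_\Yc)e^t\big)-t\,\one(y\in\Mc_2).
\]
At a minimizer, the equation $\ell'(t)=0$ gives
\[
\rc=\frac1n\sum_{(\Yc,y)\in\data}\frac{a_\Yc}{a_\Yc+(1-a_\Yc)e^t}\ge\frac{\rd}{\max\{1,e^t\}},
\]
because each denominator is a weighted average of $1$ and $e^t$.  As $\rc<\rd$, the maximum must equal $e^t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rlpo}]
The choice lies in $\Mc_1$ exactly when either all alternatives do, or the set is mixed and the individual has type $1$.  By the strong law of large numbers, almost surely,
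\[
\rd\to\zeta,\qquad\rc\to\zeta^k+s\,p_*(1),\qquad W_z/n\to s\,p_*(z)>0.
\]
The hypothesis $p_*(1)<F(\zeta)$ says that $\zeta^k+s\,p_*(1)<\lambda\zeta$ for some constant $\lambda\in(0,1)$.  Thus, almost surely for all large $n$, Lemma \ref{le:gap} applies and the learned gap $t$ satisfies $e^{-t}\le\lambda$.

By \eqref{eq:kl}, the derivative of the policy loss with respect to $q$ is $nt+\beta\ln\frac{q(1-\zeta)}{(1-q)\zeta}$.  This increases from $-\infty$ to $\infty$, so the minimizing $q$ is the solution of
\begin{equation}\label{eq:odds}
\frac{q}{1-q}=\frac{\zeta}{1-\zeta}\,e^{-nt/\beta}.
\end{equation}
Therefore $P_{\hat\theta}(\Mc_1)\le\frac{\zeta}{1-\zeta}\lambda^{n/\beta}\to0$.
\end{proof}

\subsection{DPO}

\begin{proof}[Proof of Proposition \ref{prop:dpo}]
The reward function $\frac\beta n\ln(P_\theta/\base)$ is constant on each category, with gap
\[
t=\frac\beta n\left(\ln\frac{1-q}{1-\zeta}-\ln\frac q\zeta\right).
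\]
This relation is \eqref{eq:odds}, and it is a bijection between $q\in(0,1)$ and $t\in\R$.  Since $\Lc_{\mathrm{DPO}}(P_\theta)=\ell(t)$, DPO and RLPO have the same optimal policies whenever $\ell$ has a minimizer.  We have just seen that, almost surely, it has one for all large $n$.
\end{proof}

\subsection{Inclusive Learning}

\begin{proof}[Proof of Proposition \ref{prop:il}]
Let $u=\hat\theta_2-\hat\theta_1$, so that the first term of the loss at $\hat\theta$ is $\ell(u)$.  By \eqref{eq:kl}, the divergence always lies between $0$ and $K=-\ln(\zeta(1-\zeta))$.  Applying \eqref{eq:lower} and comparing with the uniform policy $P_0$, we get
\begin{equation}\label{eq:compare}
-W_2u\le\Lc_{\mathrm{IL}}(P_{\hat\theta})\le\Lc_{\mathrm{IL}}(P_0)\le n\ln k+\beta K.
\end{equation}
If $W_2\ge1$, it follows that
\[
P_{\hat\theta}(\Mc_1)\le\frac{|\Mc_1|}{|\Mc_2|}\,e^{-u}\le\frac{|\Mc_1|}{|\Mc_2|}\exp\left(\frac{n\ln k+\beta K}{W_2}\right),
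\]
which vanishes as $|\Mc_2|\to\infty$.  Finally, $\Prob(W_2\ge1)=1-(1-s\,p_*(2))^n\to1$.
\end{proof}

\subsection{SLiC}

\begin{proof}[Proof of Proposition \ref{prop:slic}]
Define $u$ as before.  Every hinge term is nonnegative, and at $\hat\theta$ those counted by $W_2$ equal $(\delta-u)_+\ge-u$.  At $\theta=0$, every hinge term equals $\delta$.  So \eqref{eq:compare} holds for $\Lc_{\mathrm{SLiC}}$ with $\delta$ in place of $\ln k$, and the rest of the proof is unchanged.
\end{proof}

\subsection{Degenerate Cases}\label{se:degenerate}

The proofs are now complete.  We close by checking that the positivity conditions exclude only cases in which the statements are false.

Suppose that $p_*(1)=0$.  Category $2$ then wins every mixed set, so $\ell$ is strictly decreasing as soon as one mixed set appears.  There is no minimizer, and the default parameters give $P_{\hat\theta}(\Mc_1)=\zeta$ for RLPO and $|\Mc_1|/|\Mc|$ for DPO.  Neither tends to zero.

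Suppose that $p_*(2)=0$.  The first term of the IL or SLiC loss then approaches its finite infimum as $\theta_2-\theta_1\to-\infty$.  The base policy belongs to the architecture, with $e^{\theta_2-\theta_1}=(1-\zeta)|\Mc_1|/(\zeta|\Mc_2|)$, and it has zero divergence.  As $|\Mc_2|\to\infty$, any policy that does at least as well as the base policy must therefore have vanishing divergence.  Hence $P_{\hat\theta}(\Mc_1)\to\zeta>0$.

\begin{thebibliography}{99}

\bibitem{christiano}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei.
Deep reinforcement learning from human preferences.
{\it NeurIPS}, 2017.

\bibitem{debreu}
G.~Debreu.
Review of {\it Individual Choice Behavior} by R.~D.~Luce.
{\it American Economic Review}, 50(1):186--188, 1960.

\bibitem{ford}
L.~R.~Ford, Jr.
Solution of a ranking problem from binary comparisons.
{\it American Mathematical Monthly}, 64(8):28--33, 1957.

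\bibitem{holliday}
W.~H.~Holliday, A.~Lesnikowski, and R.-R.~Maura-Rivero.
An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules.
arXiv:2611.39371, 2026.

\bibitem{hunter}
D.~R.~Hunter.
MM algorithms for generalized Bradley--Terry models.
{\it Annals of Statistics}, 32(1):384--406, 2004.

\bibitem{luce}
R.~D.~Luce.
{\it Individual Choice Behavior: A Theoretical Analysis}.
Wiley, 1959.

\bibitem{ouyang}
L.~Ouyang et al.
Training language models to follow instructions with human feedback.
{\it NeurIPS}, 2022.

\bibitem{procaccia}
A.~D.~Procaccia, B.~Schiffer, and S.~Zhang.
Clone-robust AI alignment.
arXiv:2501.09254, 2025.

\bibitem{qu}
Z.~Qu, A.~Galichon, W.~Gao, and J.~Ugander.
On Sinkhorn's algorithm and choice modeling.
arXiv:2310.00260, 2023.

\bibitem{rafailov}
R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D.~Manning, and C.~Finn.
Direct preference optimization: Your language model is secretly a reward model.
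{\it NeurIPS}, 2023.

\bibitem{siththaranjan}
A.~Siththaranjan, C.~Laidlaw, and D.~Hadfield-Menell.
Distributional preference learning: Understanding and accounting for hidden context in RLHF.
{\it ICLR}, 2024.

\bibitem{inclusive}
W.~Xu, S.~Dong, D.~Arumugam, and B.~Van~Roy.
Shattering the agent-environment interface for fine-tuning inclusive language models.
arXiv:2305.11455, 2023.

\bibitem{xu}
W.~Xu, S.~Dong, X.~Lu, G.~Lam, Z.~Wen, and B.~Van~Roy.
RLHF and IIA: Perverse incentives.
arXiv:2312.01057, 2023.

\bibitem{zermelo}
E.~Zermelo.
Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung.
{\it Mathematische Zeitschrift}, 29:436--460, 1929.

\bibitem{slic}
Y.~Zhao, R.~Joshi, T.~Liu, M.~Khalman, M.~Saleh, and P.~J.~Liu.
SLiC-HF: Sequence likelihood calibration with human feedback.
arXiv:2305.10425, 2023.

\end{thebibliography}

\end{document}
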